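# Minimax error density estimation in regression models with linear errors of arbitrary memory

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the error density in homoscedastic random design regression when the errors form a linear process with unit variance and an unknown filter. We assume that the innovations satisfy a Poincaré inequality, that the characteristic function of the errors decays exponentially, that the predictors are i.i.d., and that the conditional mean is Hölder of order 1/2. Up to logarithmic factors, we find the minimax rate in the supremum norm in three settings. With no further condition on the filter the rate is $n^{-1/4}$, however long the memory. If the spectral density is $O(|\lambda|^{\alpha-1})$, $0<\alpha<1$, the rate is $n^{-\min(1+3\alpha,\,2)/4}$. If the filter is also invertible, with coefficients decaying as in a FARIMA model, the rate is $n^{-1/2}$ for every $\alpha$. By comparison, Kulik and Wichelhaus conjectured the rate $n^{-\alpha}$, $\alpha<1/2$, for the residual-based kernel estimator. If the variance is only known to be at most one, our rates hold for the error law convolved with the normal law that raises its variance to one. In particular, every cumulant of order at least three can be estimated at nearly the rate $n^{-1/4}$ uniformly over these filters, although the variance has no uniformly consistent estimator.

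**AMS 2000 subject classifications:** Primary 62G07; secondary 62C20, 62G08, 62M10.

**Keywords and phrases:** long memory, linear process, error density, minimax rate, cumulants, Stein kernel.

## 1. Introduction: The error density when the memory is unknown

Suppose that we observe

$$Y_i=m(X_i)+\varepsilon_i,\qquad \varepsilon_i=\sum_{k\in\mathbb Z}c_k\eta_{i-k},\qquad i=1,\dots,2n, \tag{1.1}$$

where the $\eta_i$ are i.i.d. with mean zero and variance one. The function $m$, the filter $(c_k)$ and the law of $\eta_i$ are unknown. We want to estimate the density $f_\varepsilon$ of $\varepsilon_i$.

For independent errors, optimal estimation of $f_\varepsilon$ was studied in [7]. For directly observed, invertible and weakly dependent linear processes, root-$n$ estimators were constructed in [17]. Under long memory, that is $c_k\sim C_0k^{-(1+\alpha)/2}$ with $0<\alpha<1$, kernel estimators based on the errors contain a term of order $n^{-\alpha/2}$; see [10, 20] and the expansion in [11].

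Kulik and Wichelhaus [12] considered (1.1) with long memory errors of unit variance. They found that this term disappears when the errors are replaced by residuals, and they conjectured the rate $n^{-\alpha}$ for $\alpha<1/2$. That rate was obtained for the residual empirical process in [14], where the density version is left as a conjecture. A related cancellation for conformal intervals appears in [22]. For Gaussian data, fitting the variance removes one further term [3], leaving one of order $n^{-3\alpha/2}$. All these exponents tend to zero with $\alpha$.

We ask how fast $f_\varepsilon$ can be estimated by any method. Under the assumptions of Section 2, with unit variance as in [12], the answer is the following, up to logarithmic factors.

| Condition on the filter | Minimax rate |
|---|---|
| none | $n^{-1/4}$ |
| spectral density $O(\lvert\lambda\rvert^{\alpha-1})$ | $n^{-(1+3\alpha)/4}+n^{-1/2}$ |
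| the same, and FARIMA-type invertibility | $n^{-1/2}$ |

The first line allows logarithmically decaying covariances, any number of spectral poles at unknown frequencies, and filters that are neither causal nor invertible. We know of no earlier rate that is uniform over such a class.

If the variance is unknown but has a known bound, the same rates hold for the error law up to a Gaussian convolution. The slower rate $n^{-\alpha}$ is then unavoidable for $f_\varepsilon$ itself, and it is caused by the variance alone (Proposition 3.9).

The exponent $1/4$ has a simple explanation. The frequencies where the spectral density exceeds $T$ have measure at most $1/T$. The part of the errors that they carry is therefore Gaussian up to an error $T^{-1/2}$, and only its variance matters. The remaining part has effective sample size $n/T$. The two errors balance at $T=\sqrt n$.

That narrow-band linear processes are nearly Gaussian goes back to Rosenblatt [16] and Mallows [15]. We need a version for the whole sample path, with the Gaussian part independent of the rest. We prove it by adapting the Stein kernel interpolation of [13]. The other difficulty is that the spectral peaks must be located and removed using the same realization from which the law is estimated.

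Section 2 lists the assumptions and Section 3 states the results. The proofs are in Section 4 and the Appendices.

## 2. Preliminaries

Put $\ell=\log n$, $U=\ell^2$, $I=\{t\in\mathbb Z:n/4<t\le 3n/4\}$ and $N=|I|$. A bar denotes an average over $t\in I$. For $x\in\mathbb R^n$ let $\|x\|_n^2=n^{-1}\sum x_i^2$.

For a sequence $a$ we write $a^\wedge(\lambda)=\sum_ka_ke^{-2\pi ik\lambda}$, where $\lambda$ ranges over the circle $\mathbb T$, identified with $[-1/2,1/2]$. The errors have spectral density $g=|c^\wedge|^2$, variance $v=\sum c_k^2$, characteristic function $\varphi_\varepsilon$ and cumulants $\kappa_r$.

### 2.1. Predictors and the error sequence

Fix $L\ge1$ and $\alpha\in(0,1)$. The condition on the regression part is:

**(P)** The $X_i$ are i.i.d. on $[0,1]$, independent of the errors, with density at least $1/L$. Moreover, $|m(x)-m(x')|\le L|x-x'|^{1/2}$.

We use three nested conditions on the errors.

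**(E0)** $v\le1$, and $\operatorname{Var}F(\eta_0)\le L\,\mathrm EF'(\eta_0)^2$ for all smooth $F$.

**(E1)** (E0) holds and $g(\lambda)\le L|\lambda|^{\alpha-1}$.

**(E2)** (E1) holds, $c_k=0$ for $k<0$, and $|c_k|\le L(k+1)^{-1/2}$ for $k\ge0$. Moreover, $\eta_t=\sum_{k\ge0}\pi_k\varepsilon_{t-k}$, where $|\pi_k|\le L(k+1)^{-(3-\alpha)/2}$ and $\sum\pi_k=0$.

The Poincaré inequality in (E0) holds with $L=12$ for every standardized log-concave law [4], and it is stable under bounded perturbations of the log-density [2]. Causal invertible FARIMA filters with $d=(1-\alpha)/2$, scaled so that $v\le1$, satisfy the filter conditions in (E2) for some $L$.

Unless stated otherwise, $\hat m$ is the regressogram with $\lceil\sqrt n\rceil$ equal bins, computed from the observations $n+1,\dots,2n$. The residuals are $\hat\varepsilon_i=Y_i-\hat m(X_i)$, $i\le n$.

### 2.2. The target and its smoothness

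Define

$$\varphi^*(u)=\varphi_\varepsilon(u)e^{-(1-v)u^2/2},$$

and let $f^*$ be the corresponding density. In the model of [12] we have $v=1$, so that $f^*=f_\varepsilon$. For statements about densities we assume:

**(S)** $|\varphi^*(u)|\le Le^{-|u|/L}$.

For some $L$, this is automatic if $v<1$. It is also automatic if $c_k\sim C_0k^{-(1+\alpha)/2}$, because the factors of $\varphi_\varepsilon$ with $|c_ku|$ small give $|\varphi_\varepsilon(u)|\le C\exp(-|u|^{2/(1+\alpha)}/C)$.

Each estimator $\hat\varphi_j$ below defines a density estimator

$$\hat f_j(x)=\frac1{2\pi}\int_{-U}^Ue^{-iux}\hat\varphi_j(u)\,du.$$

Under (S),

$$\|\hat f_j-f^*\|_\infty\le\int_{-U}^U|\hat\varphi_j-\varphi^*|\,du+C/n. \tag{2.1}$$

Constants $C$ depend only on $L$, $\alpha$ and fixed orders of moments or expansions. We write $A_n=\tilde O(B_n)$ if, for some $C$, $P(|A_n|>\ell^CB_n)\to0$ **uniformly** over the models under consideration. The notation also applies to deterministic quantities.

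## 3. Results and discussion

### 3.1. Arbitrary filters

Let $h_s$ be proportional to $\exp(-\pi s^2\ell^2/n^2)1_{\{|s|\le n/8\}}$, with $\sum h_s^2=1$. The windowed Fourier transform and its adjoint are

$$(Vx)(t,\lambda)=\sum_sh_{s-t}x_se^{-2\pi is\lambda},\qquad (V^*z)_s=\sum_th_{s-t}\int_{\mathbb T}z(t,\lambda)e^{2\pi is\lambda}d\lambda .$$

Then $V^*V$ is the identity. Let $\chi$ be the projection of $\mathbb C$ onto the disc of radius $n^{1/4}$. Take as input the centered residuals $x_i=\hat\varepsilon_i-n^{-1}\sum_{j\le n}\hat\varepsilon_j$, and put

$$y=V^*\chi(Vx). \tag{3.1}$$

For $t\in I$, the value $y_t$ is real and involves only $x_1,\dots,x_n$. Define

$$\hat\varphi_1(u)=\overline{e^{iuy}}\;\exp\Big\{-\tfrac12u^2\big(1-\overline{y^2}\big)_+\Big\}. \tag{3.2}$$

Thus we clip the spectrogram of the residuals, and then smooth with a Gaussian kernel whose variance is the variance that is missing.

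Let $\Delta_n=\min_{a\in\mathbb R}\|(\hat m(X_i)-m(X_i)-a)_{i\le n}\|_n$.

**Theorem 3.1.** *Assume* (E0).

- *For arbitrary predictors and an arbitrary estimator $\hat m$,*
$$\int_{-U}^U|\hat\varphi_1-\varphi^*|\,du=\tilde O(n^{-1/4}+\Delta_n).$$
- *Under* (P) *the regressogram has $\Delta_n=\tilde O(n^{-1/4})$. If* (S) *also holds, then*
$$\|\hat f_1-f^*\|_\infty=\tilde O(n^{-1/4}).$$

**Corollary 3.2.** *Assume* (P) *and* (E0). *For every $r\ge3$ there is an estimator of $\kappa_r$ with error $\tilde O(n^{-1/4})$.*

**Remark 3.3.** The estimator uses no information about the filter or about $L$. The first part of the theorem also covers long memory predictors whenever $m$ can be estimated well up to a constant. For example, let $m$ be linear, and let $(X_i)$ be a stationary FARIMA process independent of the errors. Its differences have a bounded spectral density. Least squares on the differenced data then gives $\Delta_n=O_P(n^{-1/2})$, whatever the error filter.

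### 3.2. A spectral pole at the origin

Let $k(x^1,\dots,x^r)$ denote the joint cumulant of the empirical law of $(x^1_t,\dots,x^r_t)_{t\in I}$. Write $k_r(x)$ when all $r$ arguments equal $x$, and put $k_r=k_r(\hat\varepsilon)$.

Fix an odd integer $R\ge\max(3,1/\alpha)$. Given estimators $\hat\kappa_3,\dots,\hat\kappa_R$, set $\hat\kappa_1=0$, $\hat\kappa_2=1$ and

$$\hat\varphi(u)=\overline{e^{iu\hat\varepsilon}}\;\exp\Big\{\sum_{r=1}^R(\hat\kappa_r-k_r)\frac{(iu)^r}{r!}\Big\}. \tag{3.3}$$

Let $\hat\varphi_2$ be (3.3) with

$$\hat\kappa_r=k_r(\hat\varepsilon)-k_r(w*\hat\varepsilon),\qquad w_j=p^{-1}1_{\{0\le j<p\}},\quad p=\lceil\sqrt n\rceil. \tag{3.4}$$

The moving average $w*\varepsilon$ is nearly Gaussian, and its sample cumulants share their slowest fluctuations with those of $\varepsilon$.

**Theorem 3.4.** *Assume* (P), (E1) *and* (S). *Then*

$$\|\hat f_2-f^*\|_\infty=\tilde O\big(n^{-(1+3\alpha)/4}+n^{-1/2}\big).$$

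Only a lower bound on $\alpha$ is needed to compute $\hat f_2$. For $\alpha\ge1/3$ its rate is already parametric, up to logarithms.

For $\alpha<1/3$ we can do better under (E2). Let $q=\lfloor n/4\rfloor$ and

$$\hat\eta_t(a)=\sum_{j=1}^qa_j(\hat\varepsilon_{t-j}-\hat\varepsilon_t),\qquad \mathcal A=\Big\{a:\ \sum_{j=1}^qa_j=-1,\ \ |a_j|\le\ell j^{-(3-\alpha)/2}\Big\}.$$

Let $\hat a$ minimize $k_2(\hat\eta(a))$ over $\mathcal A$, and put $\hat\eta=\hat\eta(\hat a)$. For a given $r\ge3$ define the cumulants of order $r$

$$\hat\theta=k_r(\hat\eta),\qquad \hat\theta_j=k(\hat\eta,\dots,\hat\eta,\hat\varepsilon_{\cdot+j}),\quad 0\le j\le q .$$

Let $\hat\psi_j$ be $\hat\theta_j/\hat\theta$ truncated at $\pm\ell(j+1)^{-1/2}$, with $\hat\psi_j=0$ if $\hat\theta=0$. Let $\hat\varphi_3$ be (3.3) with

$$\hat\kappa_r=\hat\theta\sum_{j=0}^q\hat\psi_j^{\,r}. \tag{3.5}$$

**Theorem 3.5.** *Assume* (P), (E2) *and* (S), *with $\alpha<1/3$. Then*

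$$\|\hat f_3-f^*\|_\infty=\tilde O(n^{-1/2}).$$

**Remark 3.6.** This estimator uses $\alpha$, but no parametric model for the filter. Two ideas in (3.5) come from blind deconvolution. Filter coefficients are ratios of cumulants [8], and such ratios depend on the error of a preliminary whitening only to second order [18].

### 3.3. Lower bounds

**Theorem 3.7.** *Let $L$ be sufficiently large, depending on $\alpha$. Consider the models that satisfy* (P), (S), *$v=1$ and one of* (E0), (E1), (E2). *Let $r_n$ equal, respectively,*

$$n^{-1/4},\qquad n^{-(1+3\alpha)/4}+n^{-1/2},\qquad n^{-1/2}.$$

*Then, for all large $n$,*

$$\inf_{\hat f}\ \sup\ P\big(\|\hat f-f_\varepsilon\|_\infty\ge r_n/C\big)\ge\tfrac14 .$$

*The same bound holds for estimating $\kappa_3$. Both bounds remain true if $m$ and the filter are revealed to the statistician.*

**Remark 3.8.** Under (E1) with $\alpha<1/3$, the least favourable filter in our proof is two-sided and depends on $n$. It has exactly the covariances of a FARIMA$(0,d,0)$ process. The gap between Theorems 3.4 and 3.5 is therefore due to the phase of the filter, and cannot be seen from the covariances.

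### 3.4. The kernel estimator and the role of the variance

Let $\hat\varphi_0(u)=\overline{e^{iu(\hat\varepsilon-k_1)}}$. Then $\hat f_0$ is the Parzen-Rosenblatt estimator from centered residuals, with the sinc kernel and bandwidth $1/U$.

**Proposition 3.9.**

- *Assume* (P), (E1) *and $|\varphi_\varepsilon(u)|\le Le^{-|u|/L}$. Then $k_2-v=\tilde O(n^{-\alpha}+n^{-1/2})$ and*
$$\big\|\hat f_0-f_\varepsilon-\tfrac12(k_2-v)f_\varepsilon''\big\|_\infty=\tilde O(n^{-3\alpha/2}+n^{-1/2}).$$
- *Let $L$ be large, and let the errors be Gaussian with unknown $v\in[1/2,1]$. Under* (E1), *neither $v$ nor $f_\varepsilon$ can be estimated uniformly at a rate $o(n^{-\alpha})$. Under* (E0), *neither has a uniformly consistent estimator.*

**Remark 3.10.** For $\alpha<1/2$ this version of the kernel estimator thus follows the mean-corrected sample variance, in agreement with the rate conjectured in [12] and with [14, Conjecture 3.12]. That rate is optimal when the variance is unknown. It is not optimal in the unit variance model of [12].

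**Remark 3.11.** In two respects our assumptions are stronger than those of [12]. The Poincaré inequality forces exponential tails, and Theorems 3.4 and 3.5 require i.i.d. predictors. We have not optimized the logarithmic factors or studied finite sample performance.

## 4. Technical details

### 4.1. Main lemmas

We state five lemmas, which are proved in Sections 4.7–4.11. The first reflects the known fact that, in a random design, dependence of the errors affects mainly the level of $\hat m$ [6, 21].

**Lemma 4.1.** *Assume* (P) *and* (E0). *Let $\mathcal G$ be generated by the innovations and $X_{n+1},\dots,X_{2n}$. With probability $1-O(1/n)$ we have $\hat\varepsilon_i=\varepsilon_i-a-\delta_i$ for all $i\le n$. Here $a$ is $\mathcal G$-measurable, and given $\mathcal G$ the $\delta_i$ are i.i.d., centered and bounded by $\ell^2n^{-1/4}$.*

All our estimators are unchanged when a constant is added to the residuals. In Lemmas 4.3 and 4.4 and their applications we therefore take $\hat\varepsilon=\varepsilon-\delta$.

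**Lemma 4.2.** *Assume* (E0). *Let $S\subset\mathbb T$ be symmetric, and split $c=a+b$ with $b^\wedge=c^\wedge1_S$. Let $Z$ be an independent sequence of i.i.d. standard normal variables, and put $\varepsilon^\circ=a*\eta+b*Z$. For every $n\ge1$ and every $H:\mathbb R^n\to\mathbb R$ that is 1-Lipschitz for $\|\cdot\|_n$,*

$$|\mathrm EH(\varepsilon_1,\dots,\varepsilon_n)-\mathrm EH(\varepsilon_1^\circ,\dots,\varepsilon_n^\circ)|\le\tfrac\pi2\sqrt{L|S|}.$$

**Lemma 4.3.** *Assume* (P) *and* (E1). *Let $w^1,\dots,w^r$ be filters supported in $[-n/4,n/4]$, with $\|w^j\|_1\le2$. Uniformly in these filters,*

$$\mathrm E\big|k(w^1*\hat\varepsilon,\dots,w^r*\hat\varepsilon)-\operatorname{cum}(w^1*\varepsilon,\dots,w^r*\varepsilon)\big|=\tilde O\Big(\frac{1+p^{(1-r\alpha)/2}}{\sqrt n}\Big).$$

*This holds with $p=n$, and with any $p\in[1,n]$ such that $|(w^1)^\wedge(\lambda)|\le2\pi p|\lambda|$ for all $\lambda$.*

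In particular, $d_r:=k_r-\kappa_r$ satisfies

$$d_r=\tilde O(n^{-r\alpha/2}+n^{-1/2}). \tag{4.1}$$

**Lemma 4.4.** *Assume* (P) *and* (E1), *and let $\mathcal E(z)=\exp(\sum_{r\le R}d_rz^r/r!)$. Then*

$$\int_{-U}^U\big|\overline{e^{iu\hat\varepsilon}}-\varphi_\varepsilon(u)\mathcal E(iu)\big|\,du=\tilde O(n^{-1/2}).$$

**Lemma 4.5.** *Let $\eta_s=(\zeta_s+Z_s)/\sqrt2$, where $\zeta_s$ is a standardized gamma variable with shape $\nu\ge1$ and $Z_s$ is an independent standard normal variable. Suppose that the covariance matrix $\Gamma$ of $(\varepsilon_t)_{t=1}^n$ is invertible, and put $M_s=\Gamma^{-1/2}(c_{t-s})_{t=1}^n$. Then*

$$\mathrm{KL}\big(\mathcal L(\varepsilon_1,\dots,\varepsilon_n)\,\|\,\mathcal N(0,\Gamma)\big)\le\frac1{4\nu}\sum_s|M_s|^4 .$$

### 4.2. Proof of Theorem 3.1

The second part follows from the first, Lemma 4.1 and (2.1).

Write $\Phi_u(x)$ for the right side of (3.2), viewed as a function of the input $x$. Since $V$ is an isometry and $\chi$ is a contraction, (3.1) is a contraction in $\ell^2$. The map $s\mapsto(1-s^2)_+$ is 2-Lipschitz. Hence $\Phi_u$ is $C(1+u^2)$-Lipschitz for $\|\cdot\|_n$. All bounds below are uniform in $|u|\le U$.

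#### 4.2.1. Removing the conditional mean

Choose $\beta\in[\ell^2/n,2\ell^2/n]$ such that $1/(2\beta)$ is an integer. The Poisson summation formula and the Gaussian decay of $h$ give, for large $n$,

$$\|h\|_1^2\le Cn/\ell,\qquad |h^\wedge(\lambda)|\le n^{-10}\quad\text{for }|\lambda|\ge\beta/2. \tag{4.2}$$

Put $\varrho=2\beta n^{1/4}\|h\|_1=\tilde O(n^{-1/4})$.

The input $x$ is within $\Delta_n$ of $\varepsilon-a_0$, where $a_0=n^{-1}\sum_{i\le n}\varepsilon_i$. Subtracting $a_0$ from $\varepsilon$ changes $\chi(V\varepsilon)$ by at most $2n^{1/4}1_{\{|\lambda|<\beta\}}+|a_0|n^{-10}$. It therefore changes each $y_t$ by at most $2\varrho+|a_0|n^{-9}$. So it suffices to prove

$$\mathrm E|\Phi_u(\varepsilon)-\varphi^*(u)|=\tilde O(n^{-1/4}). \tag{4.3}$$

#### 4.2.2. Making the peaks Gaussian

Divide $\mathbb T$ into the bands $J_j=\{(j-1)\beta\le|\lambda|<j\beta\}$. Call $J_j$ *heavy* if

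$$\int_{J_j}g\ge\mu:=n^{-1/2}\ell^{-3}.$$

There are at most $1/\mu$ heavy bands. Let $S_k$ be the union of the bands whose index is within $k$ of the index of a heavy band. Then $|S_2|\le10\beta/\mu=\tilde O(n^{-1/2})$.

Apply Lemma 4.2 with $S=S_2$, and write $\varepsilon^\circ=\xi+G$, where $\xi=a*\eta$ and $G=b*Z$. Taking $H=|\Phi_u-\varphi^*(u)|$ shows that we may replace $\varepsilon$ by $\varepsilon^\circ$ in (4.3). The same lemma for a single coordinate gives

$$\varphi^*(u)=\varphi_\xi(u)e^{-(1-\sigma_\xi^2)u^2/2}+\tilde O(n^{-1/4}), \tag{4.4}$$

where $\varphi_\xi$ and $\sigma_\xi^2$ are the characteristic function and the variance of $\xi_t$.

#### 4.2.3. The clipping acts only on the Gaussian part

Multiply $h^\wedge$ by a smooth even cutoff with values in $[0,1]$, equal to one on $[-\beta/2,\beta/2]$ and zero outside $(-\beta,\beta)$. Let $\tilde V$ be the transform with the resulting window. By (4.2), for each of $\xi$ and $G$ the transforms $V$ and $\tilde V$ differ by at most $n^{-10}$ in $L^2(P)$, at every $(t,\lambda)$.

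If $\lambda\in J_j$, then $\tilde V$ involves only frequencies in $J_{j-1}\cup J_j\cup J_{j+1}$. There are two cases.

- If $\lambda\in S_1$, then $\tilde V\xi(t,\lambda)=0$.
- If $\lambda\notin S_1$, none of these three bands is heavy. Then $\tilde V\xi$ and $\tilde VG$ have second moments at most $3\mu\|h\|_1^2\le C\sqrt n\,\ell^{-4}$. By (A.2), both are smaller than $n^{1/4}/2$ in modulus, except with probability $Ce^{-\ell^2/C}$.

In both cases $\chi(V\varepsilon^\circ)=V\xi+\chi(\tilde VG)+O(n^{-10})$ in $L^2(P)$. Applying $V^*$, the output for the input $\varepsilon^\circ$ is

$$y_t=\xi_t+D_t+O(n^{-9})\ \text{ in }L^2(P),\qquad D=V^*\chi(\tilde VG). \tag{4.5}$$

The process $D$ is independent of $\xi$. It is stationary, because $\chi$ commutes with rotations. By the Cauchy-Schwarz inequality, stationarity and Parseval's identity,

$$\sigma_D^2:=\mathrm ED_t^2\le\mathrm E\int|\chi(\tilde VG)(0,\lambda)|^2d\lambda\le\mathrm EG_t^2 .$$

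Hence $\sigma_\xi^2+\sigma_D^2\le1$.

#### 4.2.4. The law of $D_t$

Let $G^j$ be the component of $G$ in the band $J_j$. These Gaussian processes are independent. Write $D_t=\sum_jD_{t,j}$, where $D_{\cdot,j}=V^*(1_{J_j}\chi(\tilde VG))$.

Each $D_{t,j}$ is real, bounded by $\varrho$, and an odd function of $(G^{j-1},G^j,G^{j+1})$. The summands are therefore centered and 2-dependent. At most $7/\mu$ of them are nonzero.

We use the method of [19]. Let $D'_j$ and $D''_j$ be $D_t$ without the summands whose index is within 2, respectively 4, of $j$. Then $D_j'$ is independent of $D_{t,j}$, and $D_j''$ is independent of $D_{t,j}(D_t-D_j')$. So the characteristic function of $D_t$ satisfies

$$\begin{aligned}\varphi_D'(u)&=i\sum_j\mathrm E\big[D_{t,j}(e^{iuD_t}-e^{iuD_j'})\big]\\&=-u\sum_j\mathrm E[D_{t,j}(D_t-D_j')]\,\mathrm Ee^{iuD_j''}+O(u^2\varrho^3/\mu)\\&=-u\sigma_D^2\varphi_D(u)+O(u^2\varrho^3/\mu).\end{aligned}$$

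Solving this differential equation gives

$$|\varphi_D(u)-e^{-\sigma_D^2u^2/2}|\le C|u|^3\varrho^3/\mu=\tilde O(n^{-1/4}). \tag{4.6}$$

#### 4.2.5. Fluctuations

Let $F(x)$ be $\cos ux$, $\sin ux$ or $x^2$. Put $H=\overline{F(\xi+D)}$ and $w_t=F'(\xi_t+D_t)1_I(t)$. Then $\mathrm E\|w\|_2^2=\tilde O(n)$. By independence,

$$\operatorname{Var}H\le\mathrm E\operatorname{Var}(H\mid G)+\mathrm E\operatorname{Var}(H\mid\eta).$$

The gradient of $H$ in $\eta$ has squared norm $N^{-2}\int_{S_2^c}|w^\wedge|^2g$. By (B.2) this is at most $C\mu n\|w\|_2^2/N^2$. By (A.1), the first term is $\tilde O(n^{-1/2})$.

For the second term we apply the Efron-Stein inequality to the $G^j$, of which at most $5/\mu$ are nonzero. Resampling $G^j$ changes $D$ by $V^*z_j$. Here $|z_j|\le2n^{1/4}$, and $z_j$ vanishes outside $J_j^*=J_{j-1}\cup J_j\cup J_{j+1}$. In particular $|V^*z_j|\le6\varrho$. By Taylor's formula, $H$ changes by at most

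$$N^{-1}|\langle Vw,z_j\rangle|+C\|F''\|_\infty\varrho^2 .$$

Since $Vw(t,\cdot)=0$ for $t\notin[1,n]$, and $V$ is an isometry,

$$\sum_j|\langle Vw,z_j\rangle|^2\le Cn^{3/2}\beta\sum_j\|1_{J_j^*}Vw\|^2\le Cn^{3/2}\beta\|w\|_2^2 .$$

The second term is therefore $\tilde O(\sqrt n\beta+\varrho^4/\mu)=\tilde O(n^{-1/2})$.

Combining this variance bound with (4.5) and (4.6), we obtain, up to errors $\tilde O(n^{-1/4})$ in $L^1(P)$,

$$\overline{e^{iuy}}=\varphi_\xi(u)e^{-\sigma_D^2u^2/2},\qquad\overline{y^2}=\sigma_\xi^2+\sigma_D^2 .$$

Insert these in (3.2). Since $\sigma_\xi^2+\sigma_D^2\le1$, the variance $\sigma_D^2$ cancels, and (4.4) yields (4.3). □

### 4.3. Proof of Corollary 3.2

Let $\Pi$ be the Legendre projection on $[-1,1]$ onto polynomials of degree at most $U$. By Markov's inequality for polynomials, the functional $\varphi\mapsto(\Pi\varphi)^{(j)}(0)$ has norm at most $CU^C$ on $L^1[-1,1]$.

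By (A.2), $\varphi^*$ is analytic and bounded by $C$ in a strip of width $1/C$. Hence $(\Pi\varphi^*-\varphi^*)^{(j)}(0)=O(e^{-U/C})$. By Theorem 3.1, $i^{-j}(\Pi\hat\varphi_1)^{(j)}(0)$ estimates the $j$th moment of the law with characteristic function $\varphi^*$, with error $\tilde O(n^{-1/4})$. The cumulants of that law are polynomials in its moments, and for $r\ge3$ they equal $\kappa_r$. □

### 4.4. Proof of Theorem 3.4

We begin with a reduction. Suppose that $\hat\kappa_r-\kappa_r=\tilde O(\rho_n)$ for $3\le r\le R$, where $n^{-1/2}\le\rho_n\le2n^{-1/4}$. On $[-U,U]$, the exponential factor in (3.3) then equals

$$e^{-(1-v)u^2/2}\,\mathcal E(iu)^{-1}\big(1+\tilde O(\rho_n)\big).$$

By (4.1) its modulus is at most 2 with probability tending to one. Lemma 4.4 and (2.1) give $\|\hat f-f^*\|_\infty=\tilde O(\rho_n)$. So it suffices to study the $\hat\kappa_r$.

By multilinearity, (3.4) is a sum of $r$ sample cumulants whose first argument is $\hat\varepsilon-w*\hat\varepsilon$. The other arguments are $\hat\varepsilon$ or $w*\hat\varepsilon$. Since $|1-w^\wedge(\lambda)|\le2\pi p|\lambda|$, Lemma 4.3 gives, with $b=w*c$,

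$$\hat\kappa_r=\kappa_r-\kappa_r(\eta)\sum_kb_k^r+\tilde O\big(n^{-1/2}(1+p^{(1-3\alpha)/2})\big).$$

From (E1) and $|w^\wedge(\lambda)|\le\min\{1,(p|\lambda|)^{-1}\}$ we get

$$\|b\|_2^2\le Cp^{-\alpha},\qquad\|b\|_\infty\le\int|b^\wedge|\le Cp^{-(1+\alpha)/2}.$$

Hence $\sum|b_k|^r\le Cp^{-(1+3\alpha)/2}$ for $r\ge3$. The choice $p=\lceil\sqrt n\rceil$ gives the result. □

### 4.5. Proof of Theorem 3.5

By the reduction in Section 4.4, it suffices to show that $\mathrm E|\hat\kappa_r-\kappa_r|=\tilde O(n^{-1/2})$.

Let $\eta(a)$ be defined like $\hat\eta(a)$, but from the errors. Consider any of the sample cumulants in the construction, as a function of $a$, and expand it by multilinearity in $a$.

A term whose first argument is $\hat\varepsilon_{\cdot-j}-\hat\varepsilon$ has expected error $\tilde O(n^{-1/2}j^{1/2-\alpha})$, by Lemma 4.3 with $p=j$. Moreover,

$$\sum_jj^{-(3-\alpha)/2}j^{1/2-\alpha}=\sum_jj^{-1-\alpha/2}<\infty .$$

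Bounding each $|a_j|$ by its envelope, we obtain for each of these cumulants

$$\mathrm E\sup_{a\in\mathcal A}\big|\text{sample cumulant}-\text{population cumulant}\big|=\tilde O(n^{-1/2}), \tag{4.7}$$

uniformly in the lag of the last argument.

For $a\in\mathcal A$ we have $\eta(a)=b(a)*\eta$, where $b(a)$ is causal and $b_0(a)=c_0$. Thus

$$\operatorname{Var}\eta_t(a)=c_0^2+B(a),\qquad B(a):=\sum_{k\ge1}b_k(a)^2 .$$

Condition (E2) gives $c_0\pi_0=1$, and hence $|c_0|\ge1/L$. It also gives

$$c_0\eta_t=\sum_{j\ge1}c_0\pi_j(\varepsilon_{t-j}-\varepsilon_t),\qquad\sum_{j\ge1}c_0\pi_j=-1 .$$

Truncate these coefficients at $q$ and rescale them to have sum $-1$. For large $n$ this produces $a^0\in\mathcal A$ with $B(a^0)\le Cq^{-(1-\alpha)}\le Cn^{-1/2}$. By (4.7) and the definition of $\hat a$,

$$\mathrm EB(\hat a)=\tilde O(n^{-1/2}).$$

Put $\theta=\kappa_r(\eta)c_0^r$ and $\psi_j=c_j/c_0$, so that $\kappa_r=\theta\sum_j\psi_j^r$. With $b=b(\hat a)$, the population versions of $\hat\theta$ and $\hat\theta_j$ are

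$$\kappa_r(\eta)\sum_kb_k^r\qquad\text{and}\qquad\kappa_r(\eta)\sum_kb_k^{r-1}c_{k+j}.$$

The terms with $k=0$ equal $\theta$ and $\theta\psi_j$. Since $r\ge3$ and $|b_k|\le C\ell$, the other terms add up to at most $\ell^CB(\hat a)$. Therefore, uniformly in $j$,

$$\mathrm E|\hat\theta-\theta|+\mathrm E|\hat\theta_j-\hat\theta\psi_j|=\tilde O(n^{-1/2}).$$

For large $n$, $\psi_j$ lies in the truncation interval, so $|\hat\theta||\hat\psi_j-\psi_j|\le|\hat\theta_j-\hat\theta\psi_j|$. Consequently,

$$|\hat\kappa_r-\kappa_r|\le r\ell^{r-1}\sum_{j\le q}\frac{|\hat\theta_j-\hat\theta\psi_j|}{j+1}+|\hat\theta-\theta|\sum_j|\psi_j|^r+|\theta|\sum_{j>q}|\psi_j|^r .$$

Each term has expectation $\tilde O(n^{-1/2})$. □

### 4.6. Proofs of Theorem 3.7 and Proposition 3.9

#### 4.6.1. Two hypotheses

For the lower bounds we take $m=0$ and write $n$ for the total sample size. We compare two models with the same filter, normalized so that $v=1$. One has Gaussian innovations, and the other has the innovations of Lemma 4.5.

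Both innovation laws are log-concave, and in both models $|\varphi_\varepsilon(u)|\le e^{-u^2/4}$. So (E0) and (S) hold.

In the second model $\kappa_3=(2\nu)^{-1/2}\sum c_k^3$. The gamma characteristic function gives, for $1\le u\le2$,

$$|\varphi_\varepsilon(u)|\ge e^{-2},\qquad\arg\varphi_\varepsilon(u)=-\kappa_3u^3/6+O\Big(\nu^{-3/2}\sum|c_k|^5\Big). \tag{4.8}$$

Suppose that $\kappa_3$ is positive and tends to zero, and that the remainder in (4.8) is $o(\kappa_3)$. Integrate $\operatorname{Im}\varphi_\varepsilon$ against a smooth nonnegative bump supported in $[1,2]$. The Fourier transform of the bump is integrable, and the Gaussian characteristic function is real. Hence the two densities differ by at least $\kappa_3/C$ in the supremum norm.

By Pinsker's inequality and the two-point method, it remains to arrange $\kappa_3\ge r_n/C$ and $\mathrm{KL}\le1/2$.

#### 4.6.2. The rate $n^{-1/2}$

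Take the causal FARIMA$(0,d,0)$ filter, whose coefficients are positive, and let $\nu=n$. Since $\sum_sM_sM_s^{\mathsf T}$ is the identity, $|M_s|\le1$ and $\sum|M_s|^2=n$. Thus $\mathrm{KL}\le1/4$, while $\kappa_3\asymp n^{-1/2}$. This settles (E2), and also (E1) for $\alpha\ge1/3$.

#### 4.6.3. The slower rates

Let $\nu=1$ and $p=A\sqrt n$, where $A$ is a large constant. We choose $g$ with $\int g=1$ as follows.

- For (E1) with $\alpha<1/3$, let $g\asymp|\lambda|^{\alpha-1}$ be the FARIMA$(0,d,0)$ spectral density.
- For (E0), let $g$ be proportional to $1+p/(1+p^2\lambda^2)$, and read $\alpha=0$ below.

In both cases $g\ge p^{1-\alpha}/C$ on $|\lambda|\le1/p$. Define the real filter $c=b+b'$ by

$$b^\wedge=\sqrt g\,1_{\{|\lambda|\le1/p\}},\qquad (b')^\wedge=\sqrt g\,e^{iK\lambda|\lambda|}1_{\{|\lambda|>1/p\}} .$$

Its spectral density is $g$ for every $K$. For fixed $n$, van der Corput's lemma gives $\|b'\|_\infty\to0$ as $K\to\infty$. Since $\|b'\|_2\le1$, also $b'\to0$ in $\ell^r$ for every $r>2$. As $\Gamma$ does not depend on $K$, we may replace $c$ by $b$ in $\sum|M_s|^4$, $\sum c_k^3$ and $\sum|c_k|^5$, with an arbitrarily small error.

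Put $B_s=(b_{t-s})_{t=1}^n$. The Cauchy-Schwarz inequality in the frequency domain gives

$$|\Gamma^{-1/2}B_s|^2=\sup_{w\in\mathbb R^n}\frac{\langle w,B_s\rangle^2}{\int|w^\wedge|^2g}\le\frac2p .$$

By (B.3), $\sum_s|\Gamma^{-1/2}B_s|^2\le Cn/p$. Lemma 4.5 now gives $\mathrm{KL}\le Cn/p^2\le1/2$ for large $A$.

Finally, since $b^\wedge\ge0$,

$$\sum_kb_k^3=\iint b^\wedge(\lambda)b^\wedge(\omega)b^\wedge(-\lambda-\omega)\,d\lambda\,d\omega\ \ge\ p^{-2}p^{3(1-\alpha)/2}/C=p^{-(1+3\alpha)/2}/C .$$

Also $\|b\|_\infty\le(2/p)^{1/2}$. Hence $\kappa_3\to0$, and $\sum|b_k|^5\le(2/p)^{3/2}=o(\kappa_3)$. This proves Theorem 3.7. □

#### 4.6.4. Proof of Proposition 3.9

By Lemma 4.4 and (4.1), in $L^1[-U,U]$,

$$\hat\varphi_0(u)=\varphi_\varepsilon(u)(1-d_2u^2/2)+\tilde O(n^{-3\alpha/2}+n^{-1/2}).$$

Fourier inversion gives the first part.

For the second part, recall that if $\Gamma_1\succeq\Gamma_0$, then

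$$\mathrm{KL}(\mathcal N(0,\Gamma_1)\|\mathcal N(0,\Gamma_0))\le\tfrac12\operatorname{tr}\Gamma_0^{-1}(\Gamma_1-\Gamma_0).$$

Under (E1), let $g$ be the normalized FARIMA spectral density. Compare $g/2$ with $(1+t1_{\{|\lambda|\le1/n\}})g/2$ for a small constant $t$. The variances differ by an amount of order $tn^{-\alpha}$, and $\mathrm{KL}\le Ct$ by (B.3) with $p=n$.

Under (E0), compare the spectral densities $\frac14+\frac{jK}81_{\{|\lambda|\le1/K\}}$, $j=1,2$. The variances are $1/2$ and $3/4$. As $K\to\infty$, the bound on KL tends to $n/(2n+2)<1/2$.

In both cases the two-point method completes the proof. □

### 4.7. Proof of Lemma 4.1

With probability $1-O(1/n)$, every bin contains at least $\sqrt n/C$ of the points $X_{n+1},\dots,X_{2n}$, and $\max_{i\le2n}|\varepsilon_i|\le C\ell$. This follows from Chernoff's bound and (A.2).

Given the errors and the bin counts, the indices in a bin form a simple random sample from $\{n+1,\dots,2n\}$. Apply Hoeffding's inequality for sampling without replacement. With probability $1-O(1/n)$, all the bin means of the errors are within $C\ell^{3/2}n^{-1/4}$ of $n^{-1}\sum_{i>n}\varepsilon_i$. Also, $m$ varies by at most $Ln^{-1/4}$ on a bin.

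So, for large $n$, the oscillation of $\hat m-m$ is at most $\ell^2n^{-1/4}$ on an event $\Omega_n\in\mathcal G$ of probability $1-O(1/n)$. Take

$$a=\mathrm E[\hat m(X_1)-m(X_1)\mid\mathcal G],\qquad\delta_i=(\hat m(X_i)-m(X_i)-a)1_{\Omega_n}.\qquad\square$$

### 4.8. Proof of Lemma 4.2

By mollification we may assume that $H$ is smooth with bounded derivatives. Let $A=(a_{t-s})$ and $B=(b_{t-s})$, with $1\le t\le n$ and $s\in\mathbb Z$. The spectra of $a$ and $b$ are disjoint, so $AB^{\mathsf T}=0$. For $0\le\theta\le\pi/2$ put

$$M=A+\cos\theta\,B,\qquad x_\theta=M\eta+\sin\theta\,BZ .$$

Then $x_0=\varepsilon$ and $x_{\pi/2}=\varepsilon^\circ$. Denote the columns by $M_s$ and $B_s$, and let $\tau_s=\tau(\eta_s)$ be the Stein kernel from (A.3).

Integrate by parts in $\eta_s$ and in $Z_s$, and use $\sum_sM_sB_s^{\mathsf T}=\cos\theta\,BB^{\mathsf T}$. This gives

$$\begin{aligned}\frac d{d\theta}\mathrm EH(x_\theta)&=\mathrm E\langle\nabla H,\ \cos\theta\,BZ-\sin\theta\,B\eta\rangle\\&=\sin\theta\sum_s\mathrm E\big[(1-\tau_s)\langle\nabla^2H\,M_s,B_s\rangle\big].\end{aligned}$$

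Let $W$ be $Z$ passed through the filter with transfer function $1_S$. Then $W_s\sim\mathcal N(0,|S|)$ and $\operatorname{Cov}(BZ,W_s)=B_s$. A second Gaussian integration by parts, given $\eta$, turns the last expression into

$$\mathrm E\Big\langle\nabla H,\ \sum_s(1-\tau_s)W_sM_s\Big\rangle .$$

The variables $(1-\tau_s)W_s$ are orthogonal, with second moments at most $L|S|$. Also $\sum_s\|M_s\|_n^2\le v\le1$ and $|\langle\nabla H,z\rangle|\le\|z\|_n$. So the derivative is at most $\sqrt{L|S|}$ in absolute value. Integrating over $\theta$ finishes the proof. □

### 4.9. Proof of Lemma 4.3

We first remove $\delta$. Let $F$ be a polynomial in $r$ variables, and put $x^j=w^j*\varepsilon$. By Taylor's formula, replacing $\varepsilon$ with $\varepsilon-\delta$ changes $\overline{F(x^1,\dots,x^r)}$ by $\sum_i\omega_i\delta_i$ plus a remainder. The remainder is $O(\ell^4n^{-1/2})$ in every $L^q$.

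The $\omega_i$ are $\mathcal G$-measurable, and Young's inequality gives $\sum\omega_i^2\le CN^{-1}\overline{|\nabla F|^2}$. By Hoeffding's inequality given $\mathcal G$, the linear term is $O(\ell^2n^{-3/4})$ in every $L^q$. Sample cumulants are polynomials in sample moments, which are bounded in every $L^q$. They therefore change by $\tilde O(n^{-1/2})$ in $L^1$, and we may take $\delta=0$.

For $B\subset\{1,\dots,r\}$ consider the Wick product (see [1])

$$W_B=\Big(\prod_{j\in B}\partial_{z_j}\Big)\frac{\exp(\sum_jz_jx^j)}{\mathrm E\exp(\sum_jz_jx^j)}\Big|_{z=0}.$$

It is centered when $B\ne\emptyset$, and $\partial W_B/\partial x^j=W_{B\setminus\{j\}}$ for $j\in B$. Differentiating the logarithm of the averaged generating function gives$$k(x^1,\dots,x^r)-\operatorname{cum}(x^1,\dots,x^r)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{B\in\mathcal P}\overline{W_B}, \tag{4.9}$$

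where $\mathcal P$ runs over the partitions of $\{1,\dots,r\}$.

The derivatives of $\overline{W_B}$ in $\eta$ of order below $|B|$ have mean zero. The derivative of order $|B|$ is deterministic. It is the sum of $|B|!$ permuted copies of $N^{-1}\sum_{t\in I}\bigotimes_{j\in B}(w^j*c)_{t-\cdot}$. So (A.4) gives

$$\|\overline{W_B}\|_q^2\le C_qN^{-2}\sum_{t,t'\in I}\prod_{j\in B}\gamma_j(t-t'),$$

where $\gamma_j$ is the covariance function of $x^j$.

By (B.1) this is always $\tilde O(n^{-1}+n^{-|B|\alpha})$. Under the condition on $w^1$, the spectral density of $x^1$ is at most $C(|\lambda|+1/p)^{\alpha-1}$. For the block containing 1, (B.1) then gives $\tilde O((1+p^{1-|B|\alpha})/n)$.

Since $p\le n$, the product of these bounds over a partition is $\tilde O((1+p^{1-r\alpha})/n)$. Now apply Hölder's inequality in (4.9). □

### 4.10. Proof of Lemma 4.4

The first step of Section 4.9 also applies to $F(x)=e^{iux}$, with an extra factor $1+u^2$. So we may take $\delta=0$.

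Let $A_r$ be the Appell polynomials of $\varepsilon_t$, defined by $\sum_rA_r(x)z^r/r!=e^{zx}/\mathrm Ee^{z\varepsilon_t}$. Put

$$F_u(x)=e^{iux}-\varphi_\varepsilon(u)\sum_{r=0}^RA_r(x)\frac{(iu)^r}{r!}.$$

Then $\mathrm EF_u^{(j)}(\varepsilon_t)=0$ for $0\le j\le R$, and $|F_u^{(R+1)}|=|u|^{R+1}$. Let $\gamma$ be the covariance function of the errors. Since $R+1$ is even and $(R+1)\alpha>1$, (A.4) and (B.1) give

$$\mathrm E\big|\overline{F_u(\varepsilon)}\big|^2\le Cu^{2R+2}N^{-2}\sum_{t,t'\in I}\gamma(t-t')^{R+1}=\tilde O(1/n).$$

Next, $\sum_{r\le R}\overline{A_r(\varepsilon)}z^r/r!$ is the Taylor polynomial of $\mathcal E$ of degree $R$. By (4.1), $d_r=\tilde O(n^{-r/(2R+2)})$ for $r\le R$. So, with probability tending to one, $|\mathcal E|\le C$ on the disc of radius $n^{1/(2R+2)}\ell^{-C}$. By Cauchy's estimate, the Taylor remainder is $\tilde O(n^{-1/2})$ for $|z|\le U$. □

### 4.11. Proof of Lemma 4.5

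We follow the Fisher information argument of [13]. The gamma variable has Stein kernel $\tau(\zeta)=1+\zeta/\sqrt\nu$. Since $\sum_sM_sM_s^{\mathsf T}$ is the identity,

$$W:=\Gamma^{-1/2}\varepsilon=\Big(\sum_s\zeta_sM_s+Z'\Big)\Big/\sqrt2,$$

where $Z'$ is standard normal in $\mathbb R^n$ and independent of $\zeta$.

Put $Q=\sum_s(\tau(\zeta_s)-1)M_sM_s^{\mathsf T}$. For a smooth test function $F$, integration by parts gives

$$\mathrm E[WF(W)-\nabla F(W)]=\tfrac12\mathrm E[Q\nabla F(W)]=2^{-1/2}\mathrm E[QZ'F(W)].$$

So the score of $W$ relative to the standard normal law is $2^{-1/2}\mathrm E[QZ'\mid W]$. Its second moment is at most

$$\tfrac12\mathrm E\|Q\|_{HS}^2=(2\nu)^{-1}\sum_s|M_s|^4 .$$

By the Gaussian logarithmic Sobolev inequality [2, Chapter 5], the divergence is at most half of this. □

## Appendix A: Consequences of the Poincaré inequality

Let $H$ be a smooth function of finitely many linear forms in $\eta$, with polynomially bounded derivatives. Tensorization and exponential integrability [2, Chapter 4] give

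$$\operatorname{Var}H\le L\,\mathrm E|\nabla H|^2, \tag{A.1}$$

$$P\Big(\Big|\sum a_k\eta_k\Big|>t\|a\|_2\Big)\le Ce^{-t/C}. \tag{A.2}$$

As in [5], the functional $F'\mapsto\mathrm E\eta_0F(\eta_0)$ has norm at most $\sqrt L$ in $L^2$. By the Riesz theorem there is a function $\tau$ such that, for smooth Lipschitz $F$,

$$\mathrm E\eta_0F(\eta_0)=\mathrm E\tau(\eta_0)F'(\eta_0),\qquad\mathrm E\tau(\eta_0)=1,\qquad\mathrm E\tau(\eta_0)^2\le L. \tag{A.3}$$

Finally, suppose that $\mathrm E\nabla^jH=0$ for $0\le j<r$. Then, with Hilbert-Schmidt norms,

$$\|H\|_q\le C_{q,r}\big\||\nabla^rH|\big\|_q,\qquad q=2,4,8,\dots; \tag{A.4}$$

compare [9]. To see this, put $H_j=|\nabla^jH|$ and let $j<r$. Applying (A.1) to each coordinate of $\nabla^jH$ gives $\|H_j\|_2^2\le L\|H_{j+1}\|_2^2$. Applying it to $H_j^{q/2}$, $q\ge4$, and using Hölder's inequality gives

$$\|H_j\|_q^2\le\|H_j\|_{q/2}^2+Lq^2\|H_{j+1}\|_q^2/4 .$$

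Induction on $q$ and $j$ proves (A.4).

## Appendix B: Integrals

Let $F_N$ denote the Fejér kernel, with $\int F_N=1$.

### Covariance sums

Let $\gamma_1,\dots,\gamma_j$ be covariance functions with spectral densities $g_i\le C|\lambda|^{\alpha-1}$. Then

$$N^{-2}\sum_{t,t'\in I}\prod_{i=1}^j\gamma_i(t-t')=\frac1N\int F_N\,(g_1*\dots*g_j)\le C\,\frac{\ell+p^{1-j\alpha}}n . \tag{B.1}$$

This holds with $p=n$, and with any $p\in[1,n]$ such that $g_1\le C(|\lambda|+1/p)^{\alpha-1}$.

Indeed, $F_N\ge0$, so each $g_i$ may be replaced by its majorant. By monotonicity, both majorants have Fourier coefficients $O((1+|k|)^{-\alpha})$. Those of $(|\lambda|+1/p)^{\alpha-1}$ are also $O(p^{2-\alpha}k^{-2})$, by two integrations by parts. Summing the products of these bounds over $|k|<N$ gives (B.1).

### Bands that are not heavy

Let $w$ be supported in $[1,n]$, and put $F=|w^\wedge|^2$. On an arc of length $\beta$ we have $\sup F\le\beta^{-1}\int F+\int|F'|$. On the whole circle, $\int F=\|w\|_2^2$ and $\int|F'|\le4\pi n\|w\|_2^2$. In the notation of Section 4.2.2, it follows that

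$$\int_{S_2^c}|w^\wedge|^2g\le\mu\sum_j\sup_{J_j}F\le C\mu n\|w\|_2^2 . \tag{B.2}$$

### A trace bound

Let $g$ be as in Section 4.6.3. Let $\Gamma$ and $\Gamma_b$ be the $n\times n$ covariance matrices with spectral densities $g$ and $g1_{\{|\lambda|\le1/p\}}$. Then

$$\operatorname{tr}(\Gamma^{-1}\Gamma_b)\le Cn/p. \tag{B.3}$$

In the FARIMA case this holds for $2\le p\le n$, and in the other case for $2\le p\le n^{2/3}$.

To prove it, write the trace as $\int_{|\lambda|\le1/p}g\mathcal K$, where

$$\mathcal K(\lambda)=\sup_{w\in\mathbb C^n}\frac{|w^\wedge(\lambda)|^2}{\int|w^\wedge|^2g}.$$

Representing $w^\wedge$ as its convolution with the Dirichlet kernel and using the Cauchy-Schwarz inequality, we get $\mathcal K\le nF_n*(1/g)$. We now use $F_n(\omega)\le\min\{n,(n\omega^2)^{-1}\}$.

- In the FARIMA case, $F_n*(1/g)\le C(|\lambda|^{1-\alpha}+n^{\alpha-1})$. The trace is then at most $C(n/p+(n/p)^\alpha)$.
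- In the other case, $1/g\le C\min(1,1/p+p\lambda^2)$. So $F_n*(1/g)\le C(1/p+\sqrt p/n)$ on $|\lambda|\le1/p$, and the trace is at most $C(n/p+\sqrt p)$.

Both bounds imply (B.3).
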